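# Exact Goodness-of-Fit Tests after Factor Selection and Level Fusion: A Computational Threshold at $\log^3 n$ Factors under Subexponential LWE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_0$-fused group lasso ($L_0$-FGL) selects factors and fuses their levels in logistic regression. An exact test of the resulting model conditions on the selection and on the sufficient statistic, and keeps its conditional level on every design. We determine when such a test can have power in polynomial time. Power is studied for independent factors and a sparse, well-separated fused structure, under explicit tuning conditions that allow $p\gg n$. Suppose that the fused groups have probabilities bounded away from zero. With at most $(\log n)^{3-\varepsilon}$ influential factors, we construct a polynomial-time exact test. It approximates the exact conditional $p$-value of any polynomial-time statistic that leaves out the first $\lceil n^{1/3}\rceil$ responses. With at least $(\log n)^{3+\varepsilon}$ influential factors, subexponential hardness of learning with errors (LWE) implies that every polynomial-time exact test has asymptotic power at most its level against efficiently computable alternatives. This includes interactions of constant size, which the test based on enumeration detects with probability tending to one. The lower bound also applies to unbiased tests of a model fixed in advance. It does not apply to tests that only bound the unconditional level.

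**Keywords:** categorical covariates, exact conditional test, selective inference, lattice reduction, learning with errors

## 1 Introduction

A regression model with categorical covariates can be simplified by removing factors and by merging levels with equal effects. Nonconvex penalties for this purpose have been studied by Oelker et al. (2015), Stokell et al. (2021) and Behdin et al. (2026). For logistic regression, Kaufmann and Kateri (2022) introduced $L_0$-FGL, which adds a group lasso penalty to an $L_0$ penalty on differences of levels. They analyzed estimation and selection, and closed with the problem of testing the fit of the estimated model.

The classical tool for this problem is the exact conditional test (Cox, 1970). Conditioning on the sufficient statistic removes the unknown coefficients. Conditioning also on the selected model removes the effect of selection (Fithian et al., 2014). The level is then guaranteed for the design at hand, however sparse its contingency table.

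The difficulty is computational. Recursions such as that of Hirji et al. (1987) take time $n^{O(d)}$ for $d$ parameters. Markov chain methods (Besag and Clifford, 1989; Diaconis and Sturmfels, 1998) need moves that preserve the sufficient statistic. Markov bases are hard to compute even for small logistic models (Hara et al., 2011) and can be arbitrarily complicated for three-way tables (De Loera and Onn, 2006). Approximate procedures include those of Janková et al. (2020), Barber and Janson (2022) and, after the logistic lasso, Duchemin and De Castro (2022).

These obstacles concern particular algorithms or worst-case tables. They leave open whether some fast procedure is exact on every design and powerful on ordinary ones. This work answers that question. Consider independent factors, a well-separated fused structure with group probabilities bounded below, and the regularity conditions of Appendix A.1. Let $j_0$ be the number of influential factors.

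1. If $j_0\le(\log n)^{3-\varepsilon}$, a polynomial-time exact test attains the asymptotic power of the conditional score test based on enumeration. No complexity assumption is needed.
2. If $j_0\ge(\log n)^{3+\varepsilon}$ and LWE is subexponentially hard, no polynomial-time exact test has nontrivial asymptotic power against any efficiently computable alternative covered by these conditions.

Enumeration remains powerful until $j_0$ is a small power of $n$, so the threshold is purely computational.

For the lower bound, we construct designs that cannot be efficiently distinguished from independent factors, but whose main-effect margins essentially determine the likelihood of the alternative. The construction uses the additive property of the encryption scheme of Regev (2009). Sums of random vectors as hash functions go back to Ajtai (1996), and hardness of certifying a property of a random design appears in Wang et al. (2016). The closest result known to us is that of Vafa and Vaikuntanathan (2025) on number partitioning. There, subexponential lattice assumptions give hardness at about $\log^3n$ bits of precision, while known algorithms reach about $\log^2n$ bits. In our problem the exponent 3 is also attained, because the test never has to find a second response vector with the same margins. It only has to certify a local limit theorem. Short integer relations were used to prove such theorems by Barvinok and Hartigan (2010) and Kuperberg et al. (2017). We show how to find these relations in the required range.

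Section 2 defines fused models and exact tests. Section 3 states the results, Section 4 describes the algorithm, and Section 5 concludes. Regularity conditions and proofs are in the Appendix.

## 2 Exact tests for the $L_0$-fused group lasso

Consider a binary response and factors $X_1,\dots,X_J$. Factor $j$ has levels $0,\dots,p_j$, and $p=\sum_jp_j$. The design $X$ has rows $x_i\in\{0,1\}^{p+1}$, consisting of an intercept and the dummies of the non-reference levels. Put $\mu(\eta)=1/(1+e^{-\eta})$. Under $P_\beta$, the design is fixed and $y_1,\dots,y_n$ are independent with means $\mu(x_i\beta)$. The log-likelihood is $L_n(\beta)$.

### 2.1 Fused models

With $\beta_{j,0}=0$, the $L_0$-FGL objective is

$$
M_{pen}(\beta)=-L_n(\beta)+\lambda_1\sum_{j}w_1^{(j)}\|\beta_j\|_2+\lambda_0\sum_j\sum_{\{r,s\}\in E_j}w_0^{(j,rs)}\,\mathbf 1\{\beta_{j,r}\ne\beta_{j,s}\}.
$$

Here $E_j$ contains all pairs of levels for a nominal factor, and the adjacent pairs for an ordinal one.

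The *groups* of $\beta$ in factor $j$ are the connected components formed by the pairs in $E_j$ with equal coefficients. The *model* $M(\beta)$ is the space of coefficient vectors that are constant on these groups. The *gap* of $\beta$ is the smallest nonzero $|\beta_{j,r}-\beta_{j,s}|$ with $\{r,s\}\in E_j$.

A model $M$ of dimension $d$ has collapsed rows $z_i\in\{0,1\}^d$, consisting of an intercept and the indicators of the groups that do not contain the reference level. We identify $\beta\in M$ with the vector $b\in\mathbb R^d$ for which $x\beta=zb$. Write

$$T_k=\sum_{i\le k}y_iz_i,$$

so that $T_n$ is sufficient for $M$. The set $\{y:T_n=t\}$ is called a *fiber*.

Unless stated otherwise, $\hat M(X,y)$ is the model of a global minimizer $\hat\beta$ of $M_{pen}$. Ties are broken by a fixed rule, and $\hat M$ is the intercept-only model if no minimizer exists.

### 2.2 Exact tests

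The *reference sets* are

$$F(M,t)=\{y\in\{0,1\}^n:\hat M(X,y)=M,\ T_n=t\}.$$

For every $\beta\in M$, the conditional law of $y$ on $F(M,t)$ is uniform. A test receives $(X,y,\hat M)$ and rejects with probability $\psi(X,y,\hat M)$. Let $\bar\psi(y)$ be the average of $\psi$ over the reference set containing $y$.

**Definition 2.1.** A test is *exact at level* $\alpha\in(0,1)$ if $\bar\psi(y)\le\alpha$ for all $X$ and $y$.

The definition applies equally to any other selection rule $\hat M$, including a constant one. For a statistic $S$, the exact conditional $p$-value is

$$p_S(y)=\frac{|\{y'\in F:S(y')\ge S(y)\}|}{|F|},$$

where $F$ is the reference set containing $y$.

**Remark 2.2 (On the class of exact tests).** Besides the test $\mathbf 1\{p_S\le\alpha\}$ and its valid Monte Carlo versions, the class contains the following.

1. *Tests that are valid given $\hat\beta$*, where $\hat\beta$ exists. Near $\hat\beta$ and within $M(\hat\beta)$, the $L_0$ term is constant and the other terms are differentiable. The stationarity equations therefore express $T_n$ as a function of $\hat\beta$.
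2. *Similar tests*, for which $E_\beta[\psi\mid\hat M=M]=\alpha$ for all $\beta\in M$. The functions $b\mapsto e^{tb}$ are linearly independent, which forces $\bar\psi=\alpha$.
3. *Tests that are unbiased given $\hat M$* against a larger logistic model. These are similar by continuity.

## 3 Theoretical Properties of Exact Tests

Fix $\delta\in(0,1/2)$. Put $n_0=\lceil n^{1/3}\rceil$ and $A=\lceil n^\kappa\rceil$, where $\kappa>0$ is a sufficiently small constant depending only on $\delta$. The factors, coefficients and tuning parameters may depend on $n$. The conditions of Appendix A.1 can be summarized as follows.

- (Reg1) restricts sizes and tuning. It allows $p$ to be any fixed power of $n$.
- (Reg2) requires i.i.d. observations with independent factors. The function $f(x)=P(y=1\mid x)$ need not be logistic.
- (Reg3) requires $f$ to have a well-separated fused approximation $\beta^*$, whose model $M^*$ has dimension $d\le A$. The lack of fit is $R(x)=f(x)-\mu(x\beta^*)$.

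*Power* means $E\,\psi(X,y,\hat M)$ under this joint law. A design is *balanced* if every level has relative frequency at least $1/(2A)$, and dummies of different factors have empirical covariance at most $A/\sqrt n$ in absolute value.

We start with a benchmark of classical type (cf. Holst, 1981). For a function $g$ with $|g|\le1$, let

$$S_g=\Big|n^{-1/2}\sum_{i>n_0}g(x_i)\{y_i-\mu(x_i\tilde\beta)\}\Big|,$$

where $\tilde\beta$ is the unpenalized refit in the selected model, defined in Section 4.1.

**Proposition 3.1 (Power of enumeration).** Assume (Reg1)–(Reg3).

(a) If $|E[gR]|\ge n^{-1/2+\delta/8}$, then $p_{S_g}\to0$ in probability.

(b) Put $v(x)=\mu'(x\beta^*)$. Suppose that $R=\zeta vg/\sqrt n$ for a fixed $\zeta$, that $E[zvg]=0$, and that $E[vg^2]\to\sigma^2>0$. Then
$$P(p_{S_g}\le\alpha)\to P\big(|N(\zeta\sigma,1)|>\Phi^{-1}(1-\alpha/2)\big).$$

*Proof.* See Appendix A.3.

The first main result shows that this power is available in polynomial time when the fused model is small enough.

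**Theorem 3.2 (Polynomial-time exact test).** Assume (Reg1). Let $S$ be computable in polynomial time from $(X,\hat M,T_n,y_{n_0+1},\dots,y_n)$. Algorithm 4.1 runs in time polynomial in $n$, and its output $\hat p$ has the following properties.

(a) The test $\mathbf 1\{\hat p\le\alpha\}$ is exact at every level $\alpha$.

(b) If (Reg2) and (Reg3) also hold and
$$d^{1/3}\log(2d)\le\log A,\tag{3.1}$$
then $|\hat p-p_S|\le3n^{-1/7}$ with probability tending to one.

*Proof.* See Appendix A.4.

Condition (3.1) holds for $d\le c(\log n/\log\log n)^3$, with $c=c(\delta)>0$. The lower bound uses the following assumption.

**Definition 3.3 (Learning with errors).** Let $\nu=\nu_n\le n$, and let $q$ be the power of two in $[n^7,2n^7)$. For a uniform secret $\mathbf s\in\mathbb Z_q^\nu$, an LWE sample is $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+e\bmod q)$. Here $\mathbf a$ is uniform and $e$ is an independent $N(0,\nu)$ variable rounded to an integer. Assumption $\mathrm{LWE}(\nu)$ states that every family of randomized circuits of size polynomial in $n$ has advantage $o(1)$ in distinguishing polynomially many such samples from uniform elements of $\mathbb Z_q^{\nu+1}$.

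For $\nu=\lceil n^\varepsilon\rceil$ this is the standard assumption with polynomial modulus. For $\nu=\lceil(\log n)^{2+\varepsilon}\rceil$ it is a subexponential assumption, in which the modulus and the running time are $\exp(O(\nu^{1/(2+\varepsilon)}))$. The best known attacks then need time $\exp((\log n)^{1+\varepsilon+o(1)})$. Both versions are supported by quantum reductions from worst-case lattice problems (Regev, 2009; Peikert et al., 2017).

We call $f$ *computable* if polynomial-size circuits evaluate $\operatorname{logit}f$ to within $n^{-3}$. The size of a model is measured by the collision entropy of its collapsed table,

$$H(M)=-\sum_j\log\sum_{\text{groups }G\text{ of factor }j}P(X_j\in G)^2.$$

**Theorem 3.4 (Polynomial-time exact tests are powerless).** Assume (Reg1), (Reg2) and $\mathrm{LWE}(\nu)$, and let $f$ be computable. Let $M^\circ$ be a nonrandom model with $H(M^\circ)\ge30\,\nu\log n$. Suppose that either

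(i) $\hat M$ is selected by $L_0$-FGL, (Reg3) holds and $M^\circ=M^*$; or

(ii) $\hat M$ is any deterministic polynomial-time rule with $P(\hat M\supseteq M^\circ)\to1$.

Then the following hold for every polynomial-time test $\psi$.

(a) If $\psi$ is exact at level $\alpha$, its power is at most $\alpha+o(1)$.

(b) Suppose that $\operatorname{logit}f(x)=x\beta^\circ+O(n^{-1/2})$ uniformly in $x$, for some $\beta^\circ\in M^\circ$. Then the same bound holds if $\psi$ is only asymptotically exact, in the sense that
$$\sup_{X\text{ balanced}}E_{\beta^\circ}\big[(\bar\psi-\alpha)_+\mathbf 1\{\hat M\supseteq M^\circ\}\big]\to0.\tag{3.2}$$

*Proof.* See Appendix A.5.

**Corollary 3.5 (The threshold).** Assume (Reg1)–(Reg3), with $f$ computable and $\hat M$ selected by $L_0$-FGL. Let $j_0$ factors have $\beta_j^*\ne0$, and let all their groups have probability at least a constant $c_0>0$. Suppose that a given polynomial-time function $g$ with $|g|\le1$ satisfies $|E[gR]|\ge n^{-1/2+\delta/8}$. Then the test based on $p_{S_g}$ has power tending to one. Moreover, for every fixed $\varepsilon>0$:

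1. If $j_0\le(\log n)^{3-\varepsilon}$, a polynomial-time exact test has power tending to one.
2. If $j_0\ge(\log n)^{3+\varepsilon}$ and $\mathrm{LWE}(\lceil(\log n)^{2+\varepsilon/2}\rceil)$ holds, every polynomial-time exact test has power at most $\alpha+o(1)$. If $j_0\ge n^\varepsilon$, the standard assumption $\mathrm{LWE}(\lceil n^{\varepsilon/2}\rceil)$ suffices.

*Proof.* We have $d\le1+j_0/c_0$ and $H(M^*)\ge c_0j_0$. Apply the three preceding results. ∎

**Remark 3.6 (An example, and the role of fusion).** Let every factor have $K\le A$ equiprobable levels, with $K$ even, and let $2\le j_0<A$. Take a zero intercept. In the first $j_0$ factors, give the lower half of the levels effect $0$ and the upper half effect $1/j_0$. Let $u_j=\pm1$ indicate the half, and put

$$f(x)=\mu(x\beta^*)+u_1u_2/10.$$

Then $E[xR]=0$, and Corollary 3.5 applies with $g=u_1u_2$.

Now take $K\asymp A$ and $j_0\asymp(\log n)^{5/2}$. After $L_0$-FGL, a polynomial-time exact test detects the interaction. The model with the correct factors but no fusion has entropy of order $(\log n)^{7/2}$. Under subexponential LWE, no polynomial-time exact test of that model detects it. In this example, fusion is what makes exact testing feasible.

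**Remark 3.7 (On the scope of Theorem 3.4).** Case (ii) covers heuristic optimizers with data-driven tuning, provided they retain the distinctions in $M^\circ$. With a constant rule, it covers classical unbiased tests, such as a test that two levels have equal effects. For local alternatives, part (b) shows that exempting reference sets of vanishing total probability does not help. The theorem does not exclude tests that only bound the unconditional level, or that are valid only on most designs.

## 4 Computational Approach

The algorithm first checks that an approximation to the conditional law is accurate for the observed design. It then simulates from that approximation.

### 4.1 Certification

Let $\mathrm{Refit}(k,t)$ denote gradient ascent on

$$\ell_{k,t}(b)=tb-\sum_{i\le k}\log(1+e^{z_ib}),$$

started at zero with step size $1/(kA)$. It stops when $\|\nabla\ell_{k,t}\|_\infty\le1$, or after $n^3$ steps. The refit $\tilde\beta\in M$ corresponds to $\tilde b=\mathrm{Refit}(n,T_n)$.

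Call $\beta$ *admissible* if $\dim M(\beta)\le A$, its gap is at least $A^{-2}$, and $|x\beta|\le2\log A$ for all level combinations $x$. Write $\|u\|_{\mathbb T}$ for the distance from $u$ to the nearest integer. The triple $(X,M,t)$ is *regular* if the following hold.

- **(C1)** $X$ is balanced, $\tilde\beta$ is admissible, $M(\tilde\beta)=M$ and $\|\nabla\ell_{n,t}(\tilde b)\|_\infty\le1$.
- **(C2)** $\sum_{i\le k}z_i^Tz_i\succeq kA^{-4}I$ for $n_0\le k\le n$.
- **(C3)** $\sum_{i\le n_0}\|z_i\theta\|_{\mathbb T}^2\ge A^{10}$ for all $\theta\in[-\frac12,\frac12]^d$ with $\|\theta\|_1\ge\frac12$.

Conditions (C1) and (C2) can be checked directly. Condition (C3) excludes hidden modular relations among the columns, and it is the computational bottleneck.

Suppose that on a block of rows we have integer vectors $w^{(1)},\dots,w^{(d)}$ with

$$\sum_iw_i^{(a)}z_i=e_a,\qquad\|w^{(a)}\|_2\le W\qquad(a=1,\dots,d),\tag{4.1}$$

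where $e_a$ is the $a$th unit vector. Then $|\theta_a|=\|\theta_a\|_{\mathbb T}\le W(\sum_i\|z_i\theta\|_{\mathbb T}^2)^{1/2}$ for every $a$. Hence the block contributes at least $(2dW)^{-2}$ to the sum in (C3). Lemma A.6 gives a procedure that searches for such vectors.

### 4.2 Sequential sampling

Responses are drawn one at a time, in the spirit of Chen et al. (2005). The last $n_0$ steps are never carried out.

**Algorithm 4.1.** The input is $(X,y,M)$. Put $t=T_n$.

1. Return $\hat p=1$ if (3.1), (C1) or (C2) fails, or if $n$ is below a constant depending only on the constants in (Reg1).
2. Apply the procedure of Lemma A.6 to $\lfloor n_0/(2A^{10})\rfloor$ disjoint blocks of the first $n_0$ rows. Return $\hat p=1$ unless the contributions $(2dW)^{-2}$ of the successful blocks sum to at least $A^{10}$.
3. Generate $n$ independent vectors $y'=(y'_{n_0+1},\dots,y'_n)$ as follows. Start with $t_n=t$. For $k=n,\dots,n_0+1$:
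   - If
   $$\Big\|t_k-\sum_{i\le k}\mu(z_i\tilde b)z_i\Big\|_\infty\le A\sqrt k,\tag{4.2}$$
   put $b_k=\mathrm{Refit}(k,t_k)$ and $\pi_k=\mu(z_kb_k)$. Otherwise put $\pi_k=1/2$.
   - Draw $y_k'\sim\mathrm{Bernoulli}(\pi_k)$ and put $t_{k-1}=t_k-y_k'z_k$.
4. Keeping $(X,M,t)$ fixed in $S$, return
$$\hat p=\frac{1+\#\{\text{draws with }S(y')\ge S(y)\}}{n+1}+n^{-1/7}.$$

All real-valued computations can be done with polynomially many bits. The resulting rounding errors are absorbed by the estimates in the Appendix.

## 5 Conclusion

For independent factors with well-separated groups of probability bounded below, and under the stated regularity conditions, the feasibility of exact testing after $L_0$-FGL depends on the number of influential factors. Polynomial time suffices up to $(\log n)^{3-\varepsilon}$ factors. Under subexponential LWE, it yields no power from $(\log n)^{3+\varepsilon}$ factors on. Beyond that point, a powerful polynomial-time procedure has to give up conditional validity or validity on every design.

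We have not optimized $\kappa$ and make no claim about practical sample sizes. Dependent factors, and the location of the threshold when factors have many groups, remain open.

## References

Ajtai, M. (1996). Generating hard instances of lattice problems. *STOC*.

Awerbuch, B. and Kleinberg, R. (2004). Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4.

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* 50.

Barvinok, A. and Hartigan, J. A. (2010). Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Adv. Appl. Math.* 45.

Behdin, K., Benbaki, R., Radchenko, P. and Mazumder, R. (2026). Modeling with categorical features via exact fusion and sparsity regularisation. arXiv:2603.25854.

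Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika* 76.

Chen, Y., Diaconis, P., Holmes, S. and Liu, J. S. (2005). Sequential Monte Carlo methods for statistical analysis of tables. *JASA* 100.

Cox, D. R. (1970). *The Analysis of Binary Data*. Methuen.

De Loera, J. A. and Onn, S. (2006). Markov bases of three-way tables are arbitrarily complicated. *J. Symbolic Comput.* 41.

Diaconis, P. and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.* 26.

Dubey, C. and Holenstein, T. (2011). Approximating the closest vector problem using an approximate shortest vector oracle. *APPROX*.

Duchemin, Q. and De Castro, Y. (2022). SIGLE: valid selective inference procedure for generalized linear lasso. arXiv:2203.15348.

Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

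Hara, H., Aoki, S. and Takemura, A. (2011). Running Markov chain without Markov basis. arXiv:1109.0078.

Hirji, K. F., Mehta, C. R. and Patel, N. R. (1987). Computing distributions for exact logistic regression. *JASA* 82.

Holst, L. (1981). Some conditional limit theorems in exponential families. *Ann. Probab.* 9.

Impagliazzo, R., Levin, L. and Luby, M. (1989). Pseudo-random generation from one-way functions. *STOC*.

Janková, J., Shah, R. D., Bühlmann, P. and Samworth, R. J. (2020). Goodness-of-fit testing in high dimensional generalized linear models. *JRSS B* 82.

Kannan, R. and Bachem, A. (1979). Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. *SIAM J. Comput.* 8.

Kaufmann, L. and Kateri, M. (2022). Simultaneous factors selection and fusion of their levels in penalized logistic regression. arXiv:2212.10073.

Kuperberg, G., Lovett, S. and Peled, R. (2017). Probabilistic existence of regular combinatorial structures. *GAFA* 27.

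Oelker, M.-R., Pößnecker, W. and Tutz, G. (2015). Selection and fusion of categorical predictors with $L_0$-type penalties. *Statistical Modelling* 15.

Peikert, C., Regev, O. and Stephens-Davidowitz, N. (2017). Pseudorandomness of ring-LWE for any ring and modulus. *STOC*.

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* 56.

Schnorr, C. P. (1987). A hierarchy of polynomial time lattice basis reduction algorithms. *Theoret. Comput. Sci.* 53.

Stokell, B. G., Shah, R. D. and Tibshirani, R. J. (2021). Modelling high-dimensional categorical data using nonconvex fusion penalties. *JRSS B* 83.

Vafa, N. and Vaikuntanathan, V. (2025). Symmetric perceptrons, number partitioning and lattices. *STOC*.

Wang, T., Berthet, Q. and Plan, Y. (2016). Average-case hardness of RIP certification. *NeurIPS*.

# Appendix

## A Proofs

### A.1 Regularity conditions

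**(Reg1)** For a fixed constant $c_1$, we have $p\le n^{c_1}$. Each factor has between $2$ and $A$ levels. The weights may depend on $X$, and lie in $[A^{-2},A]$ whenever $X$ is balanced. The tuning parameters are nonrandom and satisfy

$$0\le\lambda_1\le A\sqrt n,\qquad n^\delta\le\lambda_0\le n^{1-\delta},\qquad\min(p,\,n/\lambda_0)\le n^{1/2-\delta}.$$

**(Reg2)** The pairs $(x_i,y_i)$ are i.i.d. The factors are independent, every level has probability at least $1/A$, and $1/n\le f\le1-1/n$.

**(Reg3)** There is a vector $\beta^*$ with gap at least $1/A$ and $\sup_x|x\beta^*|\le\log A$, whose model $M^*$ has dimension $d\le A$. With $z$ the collapsed row of $M^*$,

$$E[zR(x)]=0,\qquad\|E[xR(x)]\|_\infty\le n^{-1/2+\delta/4}.$$

The non-adaptive weights of Kaufmann and Kateri (2022) satisfy (Reg1). The choice $\lambda_0=n^{3/4}$, $\delta=1/4$ allows any polynomial $p$. Condition (Reg3) covers a correct model, interactions orthogonal to the main effects, and small omitted effects or small differences between fused levels.

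**Notation.** The letter $C$ denotes an absolute constant that may change between occurrences. We write $a\lesssim b$ if $a\le A^Cb$ for all large $n$. Only finitely many exponents $C$ occur, and $\kappa$ is chosen so that $A^C\le n^{\delta/100}$ for each of them. All lemmas are stated for large $n$. In Lemmas A.1–A.4 and in the proof of Theorem 3.2(a), the required size of $n$ depends only on $\delta$ and $c_1$.

### A.2 Auxiliary results

The first lemma is deterministic. This allows us to apply it both inside a fiber and on the designs constructed in Appendix A.5.

**Lemma A.1.** Assume (Reg1). Let $X$ be balanced, let $\beta^0$ be admissible, and suppose that

$$\|X^T(y-\mu(X\beta^0))\|_\infty\le D:=n^{1/2+\delta/3}.\tag{A.1}$$

Then $M_{pen}$ has a global minimizer, and every global minimizer has model $M(\beta^0)$.

*Proof.* Write $M_{pen}=G+P_0$, where $P_0$ is the $L_0$ term. Take any $\beta$ with $M_{pen}(\beta)\le M_{pen}(\beta^0)$. Put $h=\beta-\beta^0$, and let $k-1$ be the number of its nonzero entries other than the intercept.

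Each factor with $\beta_j\ne0$ contributes at least $\lambda_0A^{-2}$ to $P_0(\beta)$, and there are at least $(k-1)/A-A$ such factors. Since $P_0(\beta^0)\le\lambda_0A^4$,

$$P_0(\beta)-P_0(\beta^0)\ge\lambda_0(A^{-3}k-2A^4).\tag{A.2}$$

Also $P_0(\beta)\le M_{pen}(\beta^0)\lesssim n$. Hence $k\lesssim\min(p,n/\lambda_0)\le n^{1/2-\delta}$.

Let $\bar x$ be the mean row, and put $|h|^2=(\bar xh)^2+\sum_j\|h_j\|_2^2$. By balance, the contribution of factor $j$ to $x_ih$ has empirical variance at least $\|h_j\|_2^2/(4A^2)$. The covariances between factors total at most $kAn^{-1/2}\sum_j\|h_j\|_2^2$ in absolute value. Together with the Cauchy–Schwarz inequality, this gives

$$\|Xh\|_2^2\gtrsim n|h|^2,\qquad|x_ih|\le\sqrt k\,|h|,\qquad|(y-\mu(X\beta^0))^TXh|\le2D\sqrt k\,|h|.$$

The group lasso term changes by at most $D\sqrt k\,|h|$. The function $\varphi(\eta)=\log(1+e^\eta)$ satisfies $|\varphi'''|\le\varphi''$. As in Bach (2010), integration gives

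$$\varphi(\eta+u)-\varphi(\eta)-\varphi'(\eta)u\ge\varphi''(\eta)(e^{-|u|}+|u|-1)\ge\varphi''(\eta)\frac{u^2}{2+|u|}.$$

Since $\varphi''(x_i\beta^0)\ge1/(4A^2)$, we obtain

$$G(\beta)-G(\beta^0)\ge\frac{n|h|^2}{A^C(1+\sqrt k\,|h|)}-3D\sqrt k\,|h|.\tag{A.3}$$

The right sides of (A.2) and (A.3) have a nonpositive sum.

Suppose that $\sqrt k\,|h|\ge1$. As $Dk\lesssim n^{1-2\delta/3}$, the right side of (A.3) is at least $n/(A^Ck)$. Adding (A.2) gives first $k\lesssim1$ and then $n\lesssim\lambda_0$, contrary to (Reg1).

Thus $\sqrt k\,|h|<1$, and the right side of (A.3) is at least $A^{-C}n|h|^2-A^Ckn^{2\delta/3}$. Adding (A.2) and using $\lambda_0\ge n^\delta$ gives $k\lesssim1$ and $|h|^2\lesssim\lambda_0/n\le n^{-\delta}$. So every penalized pair separated by $\beta^0$ is also separated by $\beta$. Separating one more pair would raise $P_0$ by at least $n^\delta A^{-2}$, whereas $G$ falls by at most $A^Cn^{2\delta/3}$. Hence $M(\beta)=M(\beta^0)$.

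Finally, the sublevel set is bounded and $M_{pen}$ is lower semicontinuous, so the minimum is attained. ∎

**Lemma A.2.** Assume (C2), and let $b$ correspond to an admissible vector with model $M$. Let $n_0\le k\le n$ and $\|\nabla\ell_{k,t}(b)\|_\infty\le A\sqrt k$. Then $b'=\mathrm{Refit}(k,t)$ satisfies $\|\nabla\ell_{k,t}(b')\|_\infty\le1$ and $\|b'-b\|_2\lesssim k^{-1/2}$.

*Proof.* Within distance $1/A$ of $b$, the Hessian is at most $-kA^{-C}I$. On a sphere about $b$ of suitable radius $\lesssim k^{-1/2}$, the outward derivative is therefore below $-\sqrt d$. By concavity, a maximizer exists, and all points with gradient of sup-norm at most one lie inside this sphere. Each step of the ascent before stopping gains at least $1/(2kA)$. Since $\max\ell_{k,t}-\ell_{k,t}(0)\lesssim k$, fewer than $n^3$ steps are needed. ∎

**Lemma A.3 (Local limit theorem).** Assume $d\le A$, (C2) and (C3). Let $n_0\le k\le n$, and let $y_1,\dots,y_k$ be independent Bernoulli variables with variances $v_i\ge A^{-5}$. Put

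$$\Psi(\theta)=Ee^{2\pi\mathrm iT_k\theta},\qquad\mathcal B_k=\{\|\theta\|_2\le A^7/\sqrt k\},\qquad I_k=\int_{\mathcal B_k}|\Psi(\theta)|\,d\theta.$$

Then $I_k\ge n^{-d}$, and every $t\in\mathbb Z^d$ with $\|t-ET_k\|_\infty\lesssim1$ satisfies

$$P(T_k=t)=I_k\{1+O(A^C/k)\}.$$

*Proof.* Apply Fourier inversion on $[-\frac12,\frac12]^d$. We have

$$|\Psi(\theta)|=\prod_{i\le k}\{1-4v_i\sin^2(\pi z_i\theta)\}^{1/2}\le\exp\Big(-8A^{-5}\sum_{i\le k}\|z_i\theta\|_{\mathbb T}^2\Big).\tag{A.4}$$

Outside $\mathcal B_k$, the last sum is at least $A^{10}$. For $\|\theta\|_1\ge\frac12$ this is (C3). For $\|\theta\|_1<\frac12$ it follows from (C2), because then $\|z_i\theta\|_{\mathbb T}=|z_i\theta|$. This region therefore contributes at most $e^{-8A^5}\le n^{-d-1}$. On the cube $\|\theta\|_\infty\le1/n$ we have $|\Psi|\ge\frac12$, which gives $I_k\ge n^{-d}$.

For small $u$, the argument of $Ee^{\mathrm iu(y_i-Ey_i)}$ is $O(|u|^3)$. On $\mathcal B_k$, the argument of $\Psi(\theta)e^{-2\pi\mathrm it\theta}$ is thus $O(A^Ck^{-1/2})$, and its cosine is $1-O(A^C/k)$. Taking real parts completes the proof. ∎

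For a regular triple, write $\tilde P=P_{\tilde\beta}$. Let $U=\tilde P(\,\cdot\mid T_n=t)$, which is the uniform law on the fiber. Let $\mathcal G$ be the event that $\|X^T(y-\mu(X\tilde\beta))\|_\infty\le A\sqrt n$ and that $T_k$ satisfies (4.2) for every $k$.

**Lemma A.4.** Assume (Reg1). For a regular triple, $\tilde P(T_n=t)\ge n^{-d}/2$ and $U(\mathcal G^c)\le1/n$. The uniform law on $F(M,t)$ is within $1/n$ of $U$ in total variation.

*Proof.* The first claim follows from Lemma A.3. Hoeffding's inequality then gives

$$U(\mathcal G^c)\le4n^d(p+1+nd)e^{-2A^2}\le1/n.$$

By Lemma A.1 with $\beta^0=\tilde\beta$, every point of the fiber that lies in $\mathcal G$ belongs to $F(M,t)$. ∎

**Lemma A.5.** Assume (Reg1)–(Reg3). With probability tending to one, (A.1) holds for $\beta^0=\beta^*$ with $D/2$ in place of $D$, we have $\hat M=M^*$, the triple $(X,M^*,T_n)$ is regular, and $\|\tilde b-b^*\|_2\lesssim n^{-1/2}$.

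*Proof.* We first record two population bounds:

$$E[z^Tz]\succeq\frac{I}{3A^3},\qquad E\|z\theta\|_{\mathbb T}^2\ge\frac{\|\theta\|_\infty^2}{10A^3}\quad\text{for }\theta\in[-\tfrac12,\tfrac12]^d.\tag{A.5}$$

Let coordinate $1$ be the intercept. Independence gives $\operatorname{Var}(zb)\ge A^{-2}\sum_{a>1}b_a^2$. Together with $b_1^2\le2(Ezb)^2+2d\sum_{a>1}b_a^2$, this proves the first bound.

For the second, take $a>1$ and condition on all factors except the one containing group $a$. Then $z\theta$ takes two values differing by $\theta_a$, each with probability at least $1/A$. Hence $E\|z\theta\|_{\mathbb T}^2\ge\theta_a^2/(4A)$. For the intercept, use $|\theta_1|\le\|z\theta\|_{\mathbb T}+\sum_{a>1}|\theta_a|$. The same conditioning shows that

$$P(z\theta\notin\mathbb Z)\ge1/A\qquad\text{for every }\theta\notin\mathbb Z^d.\tag{A.6}$$

Hoeffding's inequality and a union bound now give balance, (C2), the stated form of (A.1), and $\|\nabla\ell_{n,T_n}(b^*)\|_\infty\le A\sqrt n$. Lemmas A.1 and A.2 yield $\hat M=M^*$, the bound on $\tilde b$, and (C1).

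For (C3), cover the relevant set of $\theta$ by at most $(n+1)^d$ of its points, to sup-norm accuracy $1/n$. This changes the sum by at most one. At each of these points the sum has mean at least $n_0/(40A^5)$, by (A.5). It falls below half its mean with probability at most $\exp(-n_0/A^C)$. A union bound finishes the proof. ∎

### A.3 Proof of Proposition 3.1

Work on the event of Lemma A.5. By Lemma A.4, we may compute $p_{S_g}$ under $U$, at a cost of $1/n$. Write $S_g=|V|$, where $V$ is the signed sum.

(a) Replacing $\tilde\beta$ by $\beta^*$ changes $V$ by at most $A^C$. The observed statistic therefore exceeds $n^{\delta/8}/2\ge A$ with probability tending to one. Hoeffding's inequality and Lemma A.4 give $U(|V|\ge A)\le4n^de^{-2A^2}\to0$.

(b) Since $E[zvg]=0$, we may also assume that

$$\Big\|\sum_{i>n_0}v(x_i)g(x_i)z_i\Big\|_\infty\le A\sqrt n.\tag{A.7}$$

A Taylor expansion then shows that replacing $\tilde\beta$ by $\beta^*$ changes $V$ by $o(1)$. Hence the observed $V$ converges in law to $N(\zeta\sigma^2,\sigma^2)$.

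For fixed real $u$, obtain $\tilde P_u$ from $\tilde P$ by adding $ug(x_i)/\sqrt n$ to the logits with $i>n_0$. Then

$$E_Ue^{uV}=\tilde Ee^{uV}\cdot\frac{\tilde P_u(T_n=t)}{\tilde P(T_n=t)}.$$

The first factor tends to $e^{u^2\sigma^2/2}$ in probability. By (A.7), the change of law moves $ET_n$ by at most $A^C$, so Lemma A.3 applies to both probabilities. Each variance changes by $O(n^{-1/2})$. By the product formula in (A.4), $\log|\Psi|$ then changes by at most $A^Cn^{-1/2}$ on $\mathcal B_n$. The ratio therefore tends to one. Thus the law of $V$ under $U$ converges in probability to $N(0,\sigma^2)$, which proves the claim. ∎

### A.4 Proof of Theorem 3.2

We use two algorithmic results.

- Smith normal forms and all integer solutions of integer linear systems can be computed in polynomial time (Kannan and Bachem, 1979).
- Given a coset of a full-rank lattice in $\mathbb Z^\tau$ and an integer $2\le k\le\tau$, one can find a vector of the coset at most $\sqrt\tau\,k^{O(\tau/k)}$ times as long as the shortest one. The time is $k^{O(k)}$ times a polynomial in the input length. This combines the $k^{O(\tau/k)}$-approximation of shortest vectors by Schnorr (1987) with the reduction of $\gamma^2\sqrt\tau$-approximate closest vectors to $\gamma$-approximate shortest vectors by Dubey and Holenstein (2011).

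Lattice reduction in dimension $d$ would reach only $d\approx\log^2n$. The next lemma reduces the dimension to $O(d^{2/3})$.

**Lemma A.6 (Short integer relations).** Under (3.1), there is a randomized procedure with running time polynomial in $n$ that takes any $2A^{10}$ collapsed rows and either reports failure or returns vectors satisfying (4.1). For rows of $M^*$ drawn under (Reg2) and (Reg3), it succeeds with $W\lesssim1$ with probability at least $1/2$.

*Proof.* The procedure reports failure whenever one of the following steps cannot be carried out.

**Step 1: A well-conditioned basis.** Call the first $A^{10}$ rows the *pool*. By (A.5) and Hoeffding's inequality, $\sum_{\text{pool}}z_i^Tz_i\succeq I$ with probability $1-o(1)$.

The pool also generates $\mathbb Z^d$ with probability $1-o(1)$. Indeed, every proper subgroup lies in $\{v:v\theta\in\mathbb Z\}$ for some $\theta\notin\mathbb Z^d$. By (A.6), a new row falls outside it with probability at least $1/A$. Full rank is therefore reached after at most $Ad$ rows in expectation. The index is then at most $d^d$, and each further enlargement at least halves it. So at most $A(d+d^2)$ rows are needed in expectation, and Markov's inequality applies.

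Choose $d$ independent pool rows, forming a matrix $B$. If some pool row has a coefficient above $2$ in absolute value in this basis, exchange it for the corresponding basis row. Each exchange more than doubles $|\det B|$, so at most $d^2$ exchanges occur. This is the barycentric spanner construction of Awerbuch and Kleinberg (2004). At termination,

$$\|\theta\|_2^2\le\sum_{\text{pool}}(z_i\theta)^2\le4dA^{10}\|B\theta\|_2^2,$$

so $\|B^{-1}\|\lesssim1$. Let $\Lambda$ be the lattice generated by the rows of $B$. From now on, condition on the pool.

**Step 2: A quotient with few generators.** Put $r=\lceil d^{2/3}\rceil$. By (3.1), $|\mathbb Z^d/\Lambda|\le d^d\le A^r$. Write

$$\mathbb Z^d/\Lambda\cong\bigoplus_{i=1}^d\mathbb Z/\rho_i\mathbb Z,\qquad\rho_{i+1}\mid\rho_i,$$

and put $\rho=\rho_r$. Then $\rho\le A$. Define

$$\Lambda'=\{v\in\mathbb Z^d:\rho v\in\Lambda\},\qquad\mathcal K=\mathbb Z^d/\Lambda'.$$

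Multiplication by $\rho$ identifies $\mathcal K$ with $\rho(\mathbb Z^d/\Lambda)$. Hence $|\mathcal K|\le A^r$, and $\mathcal K$ is generated by at most $r$ elements. In particular, it has at most $m^r$ characters of order $m$.

**Step 3: Nearly uniform elements.** Put $\tau=12r$. For $l=1,\dots,\tau$, take $A^8$ fresh rows and let $g_l$ be the sum of a uniformly random subset of them.

A nontrivial character of $\mathcal K$ has the form $\chi(v)=e^{2\pi\mathrm iv\theta}$ with $0\ne\theta\in[-\frac12,\frac12]^d$. Since $\Lambda\subseteq\Lambda'$, the vector $B\theta$ is a nonzero integer vector, so $\|\theta\|_\infty\ge1/d$. Using $|\cos\pi u|\le1-4\|u\|_{\mathbb T}^2$ and (A.5),

$$|E\chi(g_l)|\le\big(E|\cos\pi z\theta|\big)^{A^8}\le e^{-0.4A^3}.$$

Summing over characters shows that $(g_1,\dots,g_\tau)$, taken in $\mathcal K$, is within $o(1)$ of the uniform law on $\mathcal K^\tau$.

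**Step 4: Short combinations cover $\mathcal K$.** Suppose first that the $g_l$ are exactly uniform and independent. Let $N$ be the law of $\sum_lu_lg_l$ given the $g_l$, where $u$ is uniform on $\{0,\dots,A-1\}^\tau$. Put

$$\Xi=|\mathcal K|\sum_vN(v)^2-1=\sum_{\chi\ne1}|\hat N(\chi)|^2.$$

The fraction of $\mathcal K$ outside the support of $N$ is at most $\Xi$. If $\chi$ has order $m$ and $u'$ is an independent copy of $u$, then

$$E|\hat N(\chi)|^2=P(u_1\equiv u_1'\bmod m)^\tau\le(1/m+1/A)^\tau.$$

For $A\ge5$, the base is at most $m^{-1/2}$ when $2\le m\le A$, and at most $2/A$ when $m>A$. Therefore

$$E\,\Xi\le\sum_{m\ge2}m^{-5r}+A^r(2/A)^{12r}\le0.04+o(1).$$

By Markov's inequality and Step 3, the actual $g_l$ give a support containing more than half of $\mathcal K$ with probability at least $0.9$. In that case every element of $\mathcal K$ is a sum of two elements of the support. It thus equals $\sum_lu_lg_l$ for some $u$ with $\|u\|_\infty\le2A$.

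**Step 5: Finding the relations.** For each $a$, express $e_a$ as an integer combination of pool rows and reduce the coefficients modulo $\rho$. This gives

$$e_a=\sum_{\text{pool}}c_iz_i+\rho v,\qquad0\le c_i<\rho,\quad v\in\mathbb Z^d.$$

The set $\{u\in\mathbb Z^\tau:v-\sum_lu_lg_l\in\Lambda'\}$ is a coset of a full-rank lattice and can be computed by integer linear algebra. By Step 4, it contains a vector of norm at most $2A\sqrt\tau$.

Apply lattice reduction with $k=\lceil d^{1/3}\rceil+1$. Both the approximation factor and the factor $k^{O(k)}$ in the running time are $\exp(O(d^{1/3}\log2d))\le A^C$, by (3.1). We obtain a vector $u$ in the coset with $\|u\|_2\lesssim1$. Then

$$e_a-\sum_{\text{pool}}c_iz_i-\rho\sum_lu_lg_l=\rho\Big(v-\sum_lu_lg_l\Big)\in\Lambda.$$

The left side has norm $\lesssim1$. By Step 1, its integer coordinates in the basis $B$ also have norm $\lesssim1$. Collecting the coefficients of the rows gives (4.1) with $W\lesssim1$. ∎

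*Proof of Theorem 3.2.* The running time is polynomial by Lemma A.6 and the definition of Refit.

(a) Steps 1 and 2 of Algorithm 4.1 use only $(X,M,t)$ and independent random bits. Condition on these bits. If the algorithm stops in these steps, it rejects nowhere on $F(M,t)$. Otherwise the triple is regular, by the argument following (4.1).

Let $Q$ be the law of one draw in Step 3. Consider a state $t_k$ satisfying (4.2). The conditional law on a fiber does not depend on the parameter, so we may calculate it at $b_k$:

$$U(y_k=1\mid y_{k+1},\dots,y_n)=\frac{\pi_k\omega_1}{\pi_k\omega_1+(1-\pi_k)\omega_0},\qquad\omega_a=P_{b_k}(T_{k-1}=t_k-az_k).$$

By Lemma A.2, both points $t_k-az_k$ are within sup-norm distance $2$ of $E_{b_k}T_{k-1}$, and all variances are at least $A^{-5}$. Lemma A.3 gives $\omega_1/\omega_0=1+O(A^C/k)$. The displayed probability is thus $\pi_k+O(A^C/k)$. The Kullback–Leibler divergence of this transition from $\mathrm{Bernoulli}(\pi_k)$ is therefore $\lesssim k^{-2}$.

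Let $U'$ be the chain that uses the displayed transition at states satisfying (4.2), and the transition of $Q$ elsewhere. It can be coupled with $U$ until the first violation of (4.2). By Lemma A.4, their laws on $(y_{n_0+1},\dots,y_n)$ differ by at most $1/n$. The chain rule gives

$$\mathrm{KL}(U'\,\|\,Q)\lesssim\sum_{k>n_0}k^{-2}\le1/n_0.$$

By Pinsker's inequality and Lemma A.4, $Q$ is within $A^Cn^{-1/6}+2/n\le n^{-1/7}$ of the law of $(y_{n_0+1},\dots,y_n)$ for uniform $y\in F(M,t)$.

If the observed responses had law $Q$, the fraction in Step 4 would be a valid $p$-value by exchangeability. The added term $n^{-1/7}$ covers the total variation error. This proves exactness.

(b) By Lemma A.5, Step 1 passes with probability tending to one. The blocks in Step 2 are independent. By Lemma A.6, at least a third of them succeed with $W\lesssim1$, again with probability tending to one. Their contributions then total at least $n_0/A^C\ge A^{10}$. The claim follows from the total variation bound in (a) and Hoeffding's inequality for the $n$ draws. ∎

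### A.5 Proof of Theorem 3.4

In this proof, collapsed rows and fibers refer to $M^\circ$. We turn the test into a distinguisher for LWE. The model, the level probabilities, the hash functions chosen below and, in case (i), the vector $\beta^*$ are built into the circuit with sufficient precision.

**Step 1: Additive hashing of a row.** Each factor contributes at most $\log n$ to $H(M^\circ)$. We can therefore choose $\nu+1$ disjoint sets of factors, each with total contribution between $14\log n$ and $15\log n$.

Assign an independent uniform label in $\mathbb Z_q$ to every group of these factors. Let $\Gamma_l(x)$ be the sum, modulo $q$, of the labels of the groups that $x$ takes in the $l$th set. Two different group configurations have equal sums with probability $1/q$. Hence

$$E_{\text{labels}}\sum_{\omega\in\mathbb Z_q}P(\Gamma_l(x)=\omega)^2\le q^{-1}+n^{-14}.$$

By the Cauchy–Schwarz inequality, the labels can be fixed so that each $\Gamma_l(x)$ is within $\frac12(qn^{-14})^{1/2}\le n^{-3}$ of uniform. This is the leftover hash argument of Impagliazzo et al. (1989). The components of $\Gamma=(\Gamma_1,\dots,\Gamma_{\nu+1})$ are independent. Each is an integer linear function of $z$, modulo $q$.

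Given $\omega\in\mathbb Z_q^{\nu+1}$, we generate a row with $\Gamma(x)=\omega$ by rejection sampling. For each $l$, draw the factors of the $l$th set until $\Gamma_l=\omega_l$, and declare failure after $qn^3$ attempts. Draw all remaining factors from their own laws.

If $\omega$ has the law of $\Gamma(x)$, unlimited attempts would produce the true covariate law. The limit causes failure with probability at most $n^{-3}$ per set, since $u(1-u)^m\le1/m$ for $u\in[0,1]$. Consequently, for uniform $\omega$ the output is within $O(n^{-2})$ of the true covariate law.

**Step 2: Encoding the alternative in the design.** Since $f$ is computable, we can compute an integer $\gamma(x)$ with

$$|\gamma(x)-n^2\operatorname{logit}f(x)|\le1,\qquad|\gamma(x)|\le n^3.$$

One trial uses a fresh challenge sample $(\mathbf a,\xi)\in\mathbb Z_q^{\nu+1}$. Draw an integer $c$ uniformly from $[-n^3,n^3]$, generate a row with

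$$\Gamma(x)=(\mathbf a,\ \xi+3n^2c),$$

and accept the row if $\gamma(x)=c$. Run $n^5$ trials, and let the first $n$ accepted rows form $X$. If fewer than $n$ rows are accepted, output $0$. Otherwise draw the responses independently with means $f(x_i)$. Finite precision changes their joint law by $o(1)$.

The distinguisher then performs an efficient check.

- In case (i), it checks balance and (A.1) at $\beta^*$, using the threshold $3D/4$ to allow for rounding. By Lemma A.1, passing implies $\hat M=M^\circ$.
- In case (ii), it checks balance, computes $\hat M$ and checks that $\hat M\supseteq M^\circ$.

If the check passes, $\hat M$ is known and the test can be run. The output is $1$ if the check passes and the test rejects, and $0$ otherwise. The whole circuit has polynomial size.

**Step 3: Uniform challenges.** Here $(\mathbf a,\xi+3n^2c)$ is uniform and independent of $c$. A generated row is therefore accepted with probability $1/(2n^3+1)$, whatever its value. The accepted rows are i.i.d. with a law within $O(n^{-2})$ of the true one, and at least $n$ are accepted with probability $1-o(1)$.

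So $(X,y)$ is within $o(1)$ of the law in (Reg2). The check passes with probability $1-o(1)$. In case (i) this follows from Lemma A.5, and in case (ii) from the hypothesis and Hoeffding's inequality. The probability of output $1$ thus equals the power of $\psi$, up to $o(1)$.

**Step 4: LWE challenges.** With probability $1-o(1)$, all errors have absolute value at most $n$. Each accepted row satisfies

$$\Gamma_{\nu+1}(x_i)-\sum_{l\le\nu}\mathbf s_l\Gamma_l(x_i)\equiv3n^2\gamma(x_i)+e_i\pmod q,$$

where $e_i$ now denotes the error of the sample used. The left side is the same integer linear function of $z_i$ for every $i$. If $y$ and $y'$ lie in the same fiber, it follows that

$$3n^2\sum_i(y_i-y_i')\gamma(x_i)+\sum_i(y_i-y_i')e_i\equiv0\pmod q.$$

This integer has absolute value at most $3n^6+n^2<q$, so it is zero. The second sum has absolute value at most $n^2$, so the first sum must vanish.

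Let $P_f$ be the law of the responses given $X$. It is proportional to $\exp(\sum_iy_i\operatorname{logit}f(x_i))$. By the choice of $\gamma$,

$$P_f(y)\le e^{1/n}P_f(y')\qquad\text{for all }y,y'\text{ in the same fiber}.\tag{A.8}$$

Every reference set $F(M,t)$ with $M\supseteq M^\circ$ lies in one fiber of $M^\circ$. Summing over these sets and using (A.8) gives

$$E_f\big[\psi\,\mathbf 1\{\hat M\supseteq M^\circ\}\big]\le e^{1/n}\Big(\alpha+E_f\big[(\bar\psi-\alpha)_+\mathbf 1\{\hat M\supseteq M^\circ\}\big]\Big).\tag{A.9}$$

In part (a), the last expectation is zero. In part (b), put $\mu_i^\circ=\mu(x_i\beta^\circ)$. Then

$$E_{\beta^\circ}\Big(\frac{dP_f}{dP_{\beta^\circ}}\Big)^2=\prod_i\Big(1+\frac{(f(x_i)-\mu_i^\circ)^2}{\mu_i^\circ(1-\mu_i^\circ)}\Big)=O(1)$$

uniformly in $X$. By the Cauchy–Schwarz inequality and (3.2), the last expectation in (A.9) is $o(1)$ uniformly over balanced designs.

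The output can be $1$ only if $X$ is balanced and $\hat M\supseteq M^\circ$. In both parts, its probability under LWE challenges is therefore at most $\alpha+o(1)$. By $\mathrm{LWE}(\nu)$, the output probabilities in Steps 3 and 4 differ by $o(1)$. Hence the power of $\psi$ is at most $\alpha+o(1)$. ∎
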